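# Estimation of Densities and Their Laplacians at a Point by Total Variation Smoothing of Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded density $f$ on the $d$-dimensional sphere is estimated by fitting a function $g$ to an undersmoothed kernel estimator, with a penalty on the total variation of the measure $\Delta^{s/2}g$. Here $s$ is even and $2\le d<2s$. The penalty parameter tends to zero, but not faster than $n^{-2s/(2s+d)}$. We find the joint limit distribution of the fit and its iterated Laplacians of order less than $s$, at Lebesgue points where $f>0$ and $\Delta^{s/2}f\neq0$. The limit comes from an obstacle problem driven by white noise, and it has mean zero.

If the penalty parameter is of larger order than $n^{-2s/(2s+d)}$, the limit does not depend on it. The error then has the scale given by the locally optimal smoothing parameter. In this case we obtain asymptotically exact confidence intervals without estimating $\Delta^{s/2}f$ and, under further restrictions on the dimension, the asymptotic mean squared error.

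**AMS subject classifications.** Primary: 62G07. Secondary: 62G20, 62H11.

**Key words and phrases.** estimation of derivatives, Laplace operator, limit distribution, obstacle problem, spherical data, trend filtering.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent directions in $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$, $d\ge2$, with density $f$ with respect to the surface measure $\mu$. The standard estimator of $f$ is the kernel estimator

$$\hat f_n(x)=\frac{c(\kappa)}n\sum_{i=1}^nL(\kappa\arccos(x'X_i)),\tag{1}$$

where $c(\kappa)$ makes it integrate to one; see Hall, Watson, and Cabrera (1987).

Klemelä [11] studied $\Delta^{r/2}\hat f_n(x_0)$ as an estimator of $\Delta^{r/2}f(x_0)$, where $0\le r<s$ are even and $f$ has $s$ derivatives. With the best $\kappa$, its mean squared error is asymptotically a constant multiple of

$$\sigma_{n,r}^2=n^{-2(s-r)/(2s+d)}\,|b|^{2(2r+d)/(2s+d)}\,f(x_0)^{2(s-r)/(2s+d)}.\tag{2}$$

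In his result $b=\Delta^{s/2}f(x_0)$ when $s-r=2$, and otherwise $b$ also contains terms of lower order. In this article $b$ always denotes $\Delta^{s/2}f(x_0)$. The best $\kappa$ depends on $b$, which was his reason for estimating Laplacians. But an estimator of $b$ needs a smoothing parameter of its own, whose best value depends on still higher derivatives.

We show that a single convex minimization carries out this local tuning by itself. Write $A=\Delta^{s/2}$. Let $J(g)$ be the total variation of $Ag$ when $Ag$ is a finite signed measure, and let $J(g)=\infty$ otherwise. Define

$$\tilde f_n=\mathop{\rm argmin}_{g\in L^2(S_d)}\Big\{\tfrac12\int_{S_d}(g-\hat f_n)^2d\mu+\lambda J(g)\Big\}.\tag{3}$$

The kernel estimator only serves to spread out the point masses, and one may take $\kappa=n^{1/d}$.

Suppose that $d<2s$, that $f(x_0)>0$ and $b\ne0$, and that $n^{-2s/(2s+d)}\ll\lambda\ll1$. Under the conditions of Section 2 we prove that

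$$\operatorname{sgn}(b)\,\sigma_{n,r}^{-1}\big(\Delta^{r/2}\tilde f_n(x_0)-\Delta^{r/2}f(x_0)\big)\Rightarrow Y_r,\qquad r=0,2,\dots,s-2,$$

where $Y_r$ has mean zero and a law that depends only on $d,s,r$. One fit thus has the scale (2) at all such points and for all these $r$. Every dimension is covered by taking $s>d/2$.

On the line, total variation penalties give the locally adaptive splines of Mammen and van de Geer (1997) and trend filtering (Tibshirani, 2014). Pointwise theory is delicate even there. For the first order penalty, see Chatterjee (2024) for pointwise bounds and [18] for limit distributions. Groeneboom, Jongbloed, and Wellner (2001) found the limit of the related convex least squares estimator, and their "invelope" process is the model for our limit. Balabdaoui and Wellner (2007) treated shape constraints of higher order, conditionally on a conjecture about spline interpolation. In several dimensions, Han and Zhang (2020) obtained limits for block isotonic estimators, which have an explicit max–min form.

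The estimator (3) is a continuous version of the graph trend filtering of Wang, Sharpnack, Smola, and Tibshirani (2016), who proved global error bounds. We know of no earlier pointwise limit distribution for it with $d\ge2$. In that case there are no consecutive knots, and the local solutions of $Ag=0$ form an infinite-dimensional space. When $d\ge s$, which includes $s=2$ on the ordinary sphere, functions with finite penalty can even have poles.

We use two energy inequalities instead. One localizes the error, and the other shows that distant perturbations have little effect. Iterating such inequalities over scales is a classical method of elliptic regularity (Giaquinta, 1983). Stopping the iteration at a small, possibly random, scale is borrowed from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). Bernis (1984) used related energy arguments for equations of higher order.

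Section 2 contains the assumptions and a characterization of the fit. The limit distribution is given in Section 3, and the mean squared error and confidence intervals in Section 4. Section 5 compares the fit with the kernel estimators. The longer proofs are collected in the Appendix.

## 2 Preliminaries

Throughout, $s$ is even, $2\le d<2s$, and $r\in\{0,2,\dots,s-2\}$. Let $Q_\theta$ be the cap of geodesic radius $\theta$ about $x_0$. We use three assumptions.

**(K)** The kernel $L$ is bounded and vanishes outside $[0,1]$. The moment $\int_0^1t^{2i+d-1}L(t)dt$ is nonzero for $i=0$ and zero for $1\le i<s/2$. The sequence $\kappa$ is nonrandom, $n^{-1/(2s+d)}\kappa\to\infty$, and $\kappa\le n^{1/d}$.

**(P)** The parameter $\lambda$, which may depend on the data, lies between two nonrandom positive sequences. Both tend to zero, and after multiplication by $n^{2s/(2s+d)}$ both tend to the same limit $\ell\in\,]0,\infty]$.

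**(F)** The density $f$ is bounded, and $x_0$ is a Lebesgue point of $f$ with $f(x_0)>0$. Near $x_0$ the distribution $Af$ is a signed measure, and for some $b\neq0$,

$$\beta(\theta):=\sup_{0<t\le\theta}t^{-d}\,|Af-b\mu|(Q_t)\to0\qquad\text{as }\theta\to0.$$

The last condition holds if $Af$ is continuous near $x_0$ and $Af(x_0)\ne0$. If $f$ is only assumed to be bounded with $J(f)<\infty$, then (F) holds at almost every point where $f$ and the density of the absolutely continuous part of $Af$ are both nonzero. This follows from Lebesgue's differentiation theorem.

Since $2s>d$, the Sobolev space $H^s$ embeds in the continuous functions. By approximation, $\int gAw\,d\mu=\int w\,d(Ag)$ whenever $w\in H^s$, $g\in L^2$ and $J(g)<\infty$.

**Lemma 2.1** *The minimizer (3) exists and is unique. There is a unique $w\in H^s(S_d)$ with $\max w=-\min w$ and $\tilde f_n=\hat f_n-Aw$. It satisfies $|w|\le\lambda$, and $w=\pm\lambda$ on the support of $(A\tilde f_n)^\pm$.*

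*Proof.* Minimize $\|\hat f_n-Aw\|_2$ over $w\in H^s$ with $|w|\le\lambda$. Minimizing sequences are bounded in $H^s$, so a minimizer $w$ exists. The function $g=\hat f_n-Aw$ satisfies $\int gAw'\le\int gAw$ for every admissible $w'$. Hence $Ag$ is a measure and $\lambda J(g)=\int w\,d(Ag)$, which gives the assertion on the supports.

For every $g'\in L^2$,

$$\lambda J(g')\ge\int g'Aw=\lambda J(g)+\int(g'-g)(\hat f_n-g).$$

Thus $g$ minimizes the strictly convex criterion (3).

Finally, $Aw$ determines $w$ up to a constant. The measure $Ag$ has total mass zero, so if it is nonzero then $\max w=\lambda=-\min w$. If it is zero, $w$ may be centered without violating $|w|\le\lambda$. □

We call the support of $A\tilde f_n$ the *knot set*. The fit is smooth outside it.

Put $f_\kappa=\mathrm E\hat f_n$. The next lemma adapts the bias calculation of [11] to assumption (F). It also defines $\Delta^{r/2}f(x_0)$ when this function is not continuous.

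**Lemma 2.2** *Assume (K) and (F). The mean of $\Delta^{r/2}f$ over the boundary of $Q_\theta$ has a limit as $\theta\to0$, denoted by $\Delta^{r/2}f(x_0)$, and*

$$\Delta^{r/2}f_\kappa(x_0)=\Delta^{r/2}f(x_0)+O(\kappa^{r-s}).$$

*The bound is locally uniform in $x_0$ on open sets where $Af$ is continuous.*

*Proof.* By elliptic regularity, the functions $\Delta^{r/2}f$ are integrable near $x_0$. If $g$ is integrable and $\Delta g$ is a measure, Gauss' formula shows that the spherical mean $m$ of $g$ has a version with

$$\mu(S_{d-1})\sin^{d-1}\theta\;m'(\theta)=\Delta g(Q_\theta)$$

for almost every $\theta$. Start from $Af(Q_\theta)=O(\theta^d)$ and integrate repeatedly. This shows that the mean $m$ of $\Delta^{r/2}f$ is an even polynomial in $\theta$ plus $O(\theta^{s-r})$. Therefore

$$(m(\theta)-m(0))\sin^{d-1}\theta=\sum_{1\le i<(s-r)/2}a_i\theta^{2i+d-1}+O(\theta^{s-r+d-1}).$$

Convolution with the kernel commutes with $\Delta$, and $c(\kappa)=O(\kappa^d)$. The moment conditions in (K) now give the result. □

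## 3 The Limit Distribution

After rescaling, the conditions of Lemma 2.1 take the following form. The definition applies on open subsets of $\mathbf R^d$ or of a sphere of any radius, with $A$ formed from the corresponding Laplacian.

**Definition 3.1** *Let $\xi$ be a distribution, $q$ a locally integrable function, and $\Lambda\in\,]0,\infty]$. A pair $(e,u)$ solves $\mathbf P(\xi,q,\Lambda)$ if*

(i) *$e\in L^2_{\rm loc}$, $u$ is real-valued and continuous, and $0\le u\le\Lambda$;*

(ii) *$e=\xi+Au$;*

(iii) *$\nu=q+Ae$ is a locally finite signed measure, $u=0$ on the support of $\nu^+$, and $u=\Lambda$ on the support of $\nu^-$.*

*Its energy on the ball $B_R$ of radius $R$ about the origin is*

$$\mathcal E(R)=R^{-2s-d}\int_{B_R}(e^2+u).$$

*An entire solution for $\xi$ is a solution of $\mathbf P(\xi,1,\Lambda)$ on $\mathbf R^d$ with $\mathcal E(R)\to0$ as $R\to\infty$.*

When $\Lambda=\infty$, condition (iii) forces $\nu\ge0$, and we read $\Lambda\nu^-$ as zero.

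**Theorem 3.2** *Let $2\le d<2s$ and $\Lambda\in\,]0,\infty]$, and let $W$ be standard Gaussian white noise on $\mathbf R^d$.*

(i) *Almost surely there is exactly one entire solution $(e,u)$ for $W$. It is a measurable function of $W$ and is stationary.*

(ii) *Almost surely $0<u(0)<\Lambda$. Hence $e$ is smooth near the origin, and we may define $U=u(0)$ and $Y_r=\Delta^{r/2}e(0)$.*

(iii) *$Y_r$ is integrable and $\mathrm EY_r=0$. For every $\gamma\ge0$, the law of $U^\gamma Y_r$ has no atoms.*

Define the local bandwidth and the limiting height of the obstacle by

$$h=\Big(\frac{f(x_0)}{nb^2}\Big)^{1/(2s+d)},\qquad\Lambda=2\ell\,|b|^{(2s-d)/(2s+d)}f(x_0)^{-2s/(2s+d)}.\tag{4}$$

Then $\sigma_{n,r}=|b|h^{s-r}$. The following is the main result.

**Theorem 3.3** *Let $2\le d<2s$, assume (K), (P) and (F), and let $\Lambda$ be as in (4).*

(i) *The distance from $x_0$ to the knot set, divided by $h$, is bounded away from zero and infinity in probability. In particular, $\tilde f_n$ is smooth at $x_0$ with probability tending to one.*

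(ii) *Jointly for $r=0,2,\dots,s-2$,*

$$\frac{\Delta^{r/2}\tilde f_n(x_0)-\Delta^{r/2}f(x_0)}{b\,h^{s-r}}\Rightarrow Y_r,\qquad\frac{\lambda-\operatorname{sgn}(b)w(x_0)}{|b|h^{2s}}\Rightarrow U.$$

(iii) *Let two fits be computed from the same data, with choices of $(L,\kappa,\lambda)$ that satisfy (K) and (P) with $\ell=\infty$. Then their estimates of $\Delta^{r/2}f(x_0)$ differ by $o_P(\sigma_{n,r})$.*

Theorems 3.2 and 3.3 are proved in the Appendix. Part (i) of Theorem 3.3 is a multivariate counterpart of the knot spacing that Mammen and van de Geer (1997) conjectured on the line.

## 4 Mean Squared Error and Confidence Intervals

In this section $\ell=\infty$. Then $\Lambda=\infty$, and the law of $(U,Y_0,\dots,Y_{s-2})$ depends only on $d$ and $s$.

**Theorem 4.1** *Assume (K) and (P) with $\ell=\infty$, and let $d<2(s-r)$. Then $c_r=\mathrm EY_r^2$ is finite and positive.*

(i) *If $d<s-r$ and (F) holds, then $\Delta^{r/2}\tilde f_n$ is continuous and*

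$$\mathrm E\big(\Delta^{r/2}\tilde f_n(x_0)-\Delta^{r/2}f(x_0)\big)^2\sim c_r\,\sigma_{n,r}^2.$$

(ii) *Let $f$ be bounded, and let $O$ be an open set on which $f>0$ and $Af$ is continuous and nowhere zero. For every continuous $\psi\ge0$, not identically zero, with compact support in $O$,*

$$\mathrm E\int\psi\,\big(\Delta^{r/2}\tilde f_n-\Delta^{r/2}f\big)^2d\mu\sim c_r\int\psi(x)\,\sigma_{n,r}^2(x)\,d\mu(x),$$

*where $\sigma_{n,r}^2(x)$ is (2) evaluated at $x$.*

The proof is given in the Appendix.

The dual function $w$ reveals the local bandwidth that the fit has used. Put

$$\hat h=\Big(\frac{n(\lambda-|w(x_0)|)^2}{\tilde f_n(x_0)}\Big)^{1/(2s-d)}.$$

For $0<\alpha<1$, Theorem 3.2 (iii) provides a number $z$, depending only on $d,s,r,\alpha$, such that

$$\mathrm P\big(U^{(2r+d)/(2s-d)}|Y_r|\le z\big)=1-\alpha.$$

**Theorem 4.2** *Let $2\le d<2s$, and assume (K), (F) and (P) with $\ell=\infty$. The interval*

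$$\Delta^{r/2}\tilde f_n(x_0)\pm z\,\Big(\frac{\tilde f_n(x_0)}{n\hat h^{2r+d}}\Big)^{1/2}$$

*is well defined with probability tending to one and has length $O_P(\sigma_{n,r})$. It covers $\Delta^{r/2}f(x_0)$ with probability tending to $1-\alpha$.*

*Proof.* Since $\lambda/h^{2s}\to\infty$, Theorem 3.3 (ii) shows that $\operatorname{sgn}(b)w(x_0)=|w(x_0)|$ with probability tending to one. Also $\tilde f_n(x_0)\to f(x_0)$ in probability. By (4), $\hat h/h\Rightarrow U^{2/(2s-d)}>0$, jointly with the errors.

Moreover $f(x_0)/(nh^{2r+d})=\sigma_{n,r}^2$. The studentized error therefore converges in law to $\operatorname{sgn}(b)U^{(2r+d)/(2s-d)}Y_r$, which has no atoms. □

The idea of studentizing by a random local scale read from the fit is taken from Deng, Han, and Sen (2020). They use the length of a linear piece of a univariate convex fit.

## 5 Comparison of the Estimators

Let $d=s=2$ and $r=0$. Take $L=1_{[0,1]}$, $\kappa=n^{1/2}$ and $n^{-2/3}\ll\lambda\ll1$. Under (F),

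$$n^{1/3}\big(\tilde f_n(x_0)-f(x_0)\big)\Rightarrow\big(f(x_0)\Delta f(x_0)\big)^{1/3}Y_0,$$

and the confidence interval is

$$\tilde f_n(x_0)\Big(1\pm\frac{z}{n(\lambda-|w(x_0)|)}\Big).$$

The kernel estimator obtains this dependence on $f$ by choosing $\kappa$ separately at each point.

The estimators also differ in their bias. At the optimal $\kappa$, the estimators of [11] have a ratio of squared bias to variance tending to $(2r+d)/(2s-2r)$. The limits in Theorem 3.3 have the same rate of convergence and mean zero.

Klemelä constructs a second estimator for $D^rf$, the average of the directional derivatives of order $r$. The operator $D^r$ commutes with rotations, so it is a polynomial in $\Delta$. For $r\ge2$ its leading term is

$$\frac{1\cdot3\cdots(r-1)}{d(d+2)\cdots(d+r-2)}\,\Delta^{r/2}.$$

By Theorem 3.3 the lower powers are estimated at faster rates. Hence $D^r\tilde f_n(x_0)$ has the limit in Theorem 3.3 (ii) multiplied by this constant, and the same fit serves both purposes.

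The results have the following limits.

- The constants $c_r$ and $z$ are characterized but not evaluated. We do not claim that $c_r$ is smaller than the constant of a given kernel.
- The coverage is asymptotic for each fixed density. Uniformity over smoothness classes is not claimed; compare Low (1997).
- Points with $b=0$ are not covered.
- For $d\ge2s$ the limit problem has no solution. Indeed, $e-Au$ belongs to $H^{-s}_{\rm loc}$, and white noise then almost surely does not. We do not determine the behavior of the fit in that case.

## 6 Appendix

For $h>0$ let $M_h$ be the sphere of radius $1/h$, and let $M_0=\mathbf R^d$. Let $|y|$ be the distance from a base point $0$, and let $B_R=\{|y|<R\}$. Integrals are taken with respect to volume.

For $hR\le1$, normal coordinates identify $B_R$ with a Euclidean ball. The metrics on $B_1$ for $0\le h\le1$ form a compact smooth family. The following standard facts therefore hold with constants independent of $h$; see, for example, Taylor (1981) for the elliptic estimates. Let $0<\rho<1$.

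**(E1)** $\|\phi\|_{H^s(B_\rho)}\le C(\|A\phi\|_{L^2(B_1)}+\|\phi\|_{L^1(B_1)})$.

**(E2)** For every $\delta>0$, $\|\phi\|_{H^{s-1}(B_\rho)}\le\delta\|\phi\|_{H^s(B_\rho)}+C_\delta\|\phi\|_{L^1(B_\rho)}$. Since $2s>d$, the space $H^s(B_\rho)$ is a Banach algebra and embeds compactly in $C(\bar B_\rho)$.

**(E3)** If $1<p<\infty$ and $0\le a<s-d+d/p$, then

$$\|\phi\|_{W^{a,p}(B_\rho)}\le C\big(|A\phi|(B_1)+\|\phi\|_{L^1(B_1)}\big).$$

Thus a family with bounded right side is bounded in $W^{r,1}(B_\rho)$. It is precompact in $H^r(B_\rho)$ if $d<2(s-r)$, and bounded in $C^r(\bar B_\rho)$ if $d<s-r$.

**(E4)** If $A\phi$ is bounded, then

$$|\Delta^{r/2}\phi(0)|\le C\int_{B_1}\big(|y|^{1-d}|A\phi|+|\phi|\big).$$

This follows by integrating $A\phi$ against a truncated fundamental solution of $\Delta^{(s-r)/2}$, which is $O(|y|^{1-d})$.

The substitution

$$(e,u,\xi,q,\Lambda)\mapsto\big(R^{-s}e(R\,\cdot),\,R^{-2s}u(R\,\cdot),\,R^{-s}\xi(R\,\cdot),\,q(R\,\cdot),\,R^{-2s}\Lambda\big)\tag{5}$$

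maps solutions on $B_R\subset M_h$ to solutions on $B_1\subset M_{hR}$, and turns $\mathcal E(R)$ into $\mathcal E(1)$. Every solution satisfies

$$\int eA\phi=\int\phi\,d\nu-\int\phi q\qquad\text{for compactly supported }\phi\in H^s.\tag{6}$$

A *cutoff* is a smooth function $\eta$ with values in $[0,1]$. The commutator $[A,\eta]\phi=A(\eta\phi)-\eta A\phi$ is a differential operator of order $s-1$.

The proofs of the theorems rest on four lemmas. The first shows that small energy passes from a ball to a smaller one.

**Lemma 6.1** *There are $\epsilon_0\in\,]0,1]$ and $C_0\ge1$, depending only on $d$ and $s$, with the following property. Let $hR\le1$. Let $(e,u)$ solve $\mathbf P(\zeta+AZ,q,\Lambda)$ on $B_R\subset M_h$, where $Z$ is continuous and $|Z|\le\Lambda/4$. Put*

$$N=R^{-2s}\Big(\sup_{B_R}|Z|+\sup_{B_R}\zeta^2\Big)+R^{-d}\int_{B_R}|q-1|.$$

*If $\mathcal E(R)\le\epsilon_0$ and $N\le1$, then*

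$$\mathcal E(R/2)\le\tfrac12\mathcal E(R)+C_0N,\qquad|\nu|(B_{R/4})\le C_0R^d(1+R^{2s}/\Lambda).$$

*Proof.* By (5) we may take $R=1$. Write $\mathcal E=\mathcal E(1)$ and $\phi=u+Z$, so that $A\phi=e-\zeta$. By (E1) and (E2), $\phi\in H^s(B_{3/4})$ and $|\phi|\le C$ there. Let $\eta$ be a cutoff supported in $B_{3/4}$ and equal to one on $B_{1/2}$. We apply (6) to $\eta\phi$ and estimate its three terms.

First, (6) applied to $\eta$ gives $|\int\eta\,d\nu|\le C$. Since $u\,d\nu=-\Lambda\,d\nu^-$ and $|\nu|=\nu+2\nu^-$,

$$\int\eta\phi\,d\nu\le-\Lambda\int\eta\,d\nu^-+\sup|Z|\int\eta\,d|\nu|\le CN-\frac\Lambda2\int\eta\,d\nu^-.$$

Second,

$$\int\eta\phi q=\int\eta u+\int\eta Z+\int\eta\phi(q-1)\ge\int\eta u-CN.$$

Third,

$$\int eA(\eta\phi)=\int\eta e(e-\zeta)+\int e[A,\eta]\phi\ge\frac12\int\eta e^2-CN-\mathcal E^{1/2}\|[A,\eta]\phi\|_2.$$

The energy contains $u$ to the first power, so $\|\phi\|_{L^1(B_1)}\le\mathcal E+CN$. Hence (E1) and (E2) give

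$$\|[A,\eta]\phi\|_2\le\delta(\mathcal E^{1/2}+N^{1/2})+C_\delta(\mathcal E+N).$$

Combining these estimates,

$$\frac12\int\eta e^2+\int\eta u+\frac\Lambda2\int\eta\,d\nu^-\le(2\delta+C_\delta\epsilon_0^{1/2})\,\mathcal E+C_\delta N.$$

Choose $\delta$, and then $\epsilon_0$, so that the factor of $\mathcal E$ is at most $2^{-2s-d-2}$. This proves the first assertion, and also $\nu^-(B_{1/2})\le C/\Lambda$. Finally, (6) applied to $\eta(2\,\cdot)$ gives $\nu^+(B_{1/4})\le C+\nu^-(B_{1/2})$. □

The second lemma compares two solutions. When the energy is small, $\nu$ is weakly close to Lebesgue measure. A bound on the difference of the solutions over the support of $\nu$ then controls the difference everywhere.

**Lemma 6.2** *There are $\epsilon_1\in\,]0,1]$ and $C_1$, depending only on $d$ and $s$, with the following property. On $B_R\subset\mathbf R^d$, let $(e,u)$ solve $\mathbf P(\xi,1,\Lambda)$ and let $(e',u')$ solve $\mathbf P(\xi+g,1,\Lambda)$, where $g\in L^2$. Let $\mathcal E$ be the energy of $(e,u)$, and put $v=u'-u$,*

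$$V(R)=R^{-2s-d}\|v\|_{L^1(B_R)}+R^{-s-d/2}\|Av\|_{L^2(B_R)},\qquad G(R)=R^{-s-d/2}\|g\|_{L^2(B_R)}.$$

*If $\mathcal E(R)$, $V(R)$ and $G(R)$ are at most $\epsilon_1$, then*

$$V(R/4)\le\tfrac12V(R)+C_1G(R).$$

*Consequently, every $\xi$ has at most one entire solution.*

*Proof.* Take $R=1$, and write $V=V(1)$, $G=G(1)$. By (E1), $\|v\|_{H^s(B_{3/4})}\le CV$.

By Definition 3.1, $v\ge0$ on the supports of $\nu^+$ and $\nu'^-$, while $v\le0$ on those of $\nu^-$ and $\nu'^+$. Also $e'-e=g+Av$. For a cutoff $\eta$ supported in $B_\rho$, $\rho\le3/4$, equation (6) therefore gives

$$\int(g+Av)A(\eta v)=\int\eta v\,d(\nu'-\nu)=-\int\eta|v|\,d(|\nu|+|\nu'|).$$

It follows that

$$\int\eta(Av)^2+\int\eta|v|\,d|\nu|\le CV\big(\|v\|_{H^{s-1}(B_\rho)}+G\big).\tag{7}$$

First take $\rho=3/4$ and $\eta=1$ on $B_{1/2}$. Apply (6) to $\eta v^2$, whose $H^s$ norm is at most $CV^2$ by (E2). Using (7) and $|v|\le CV$ on $B_{3/4}$,

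$$\int\eta v^2=\int\eta v^2d\nu-\int eA(\eta v^2)\le CV^2(V+G)+C\epsilon_1^{1/2}V^2\le C\epsilon_1^{1/2}V^2.$$

By (E2), $\|v\|_{H^{s-1}(B_{1/2})}\le\vartheta V$, where $\vartheta$ can be made arbitrarily small by the choice of $\epsilon_1$.

Now use (7) with $\rho=1/2$ and $\eta=1$ on $B_{1/4}$. For $\vartheta$ small enough,

$$V(1/4)\le C\vartheta^{1/2}V+C(VG)^{1/2}\le\tfrac12V+C_1G.$$

For two entire solutions with the same $\xi$, we have $G=0$ and $V(R)\to0$ as $R\to\infty$. Hence $V(R)\le2^{-j}V(4^jR)$ for all large $R$ and all $j$. Thus $v=0$, and then $e'=e$. □

We now rescale the estimation problem. Let $h$ be as in (4), and identify $S_d$ with $M_h$ by dilation, with $x_0$ as base point. Write $\Delta_n=h^2\Delta$ and $A_n=h^sA$ for the operators on $M_h$. Put

$$e_n=\frac{\tilde f_n-f_\kappa}{bh^s},\qquad u_n=\frac{\lambda-\operatorname{sgn}(b)w}{|b|h^{2s}},\qquad\xi_n=\frac{\hat f_n-f_\kappa}{bh^s},\qquad q_n=\frac{Af_\kappa}b,\qquad\Lambda_n=\frac{2\lambda}{|b|h^{2s}}.$$

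By Lemma 2.1, $(e_n,u_n)$ solves $\mathbf P(\xi_n,q_n,\Lambda_n)$ on the image of a fixed cap about $x_0$. Its measure is $\nu_n=A\tilde f_n/b$, and $\Lambda_n\to\Lambda$.

For large $n$ we have $\kappa h\ge1$. As long as $hR$ is small, (F) then gives

$$R^{-d}\int_{B_R}|q_n-1|\le C\beta(2h\max(R,1)).\tag{8}$$

Indeed, $\int_{Q_\theta}|Af_\kappa-b|\,d\mu$ is at most $C|Af-b\mu|(Q_{2\theta})$ if $\theta\ge1/\kappa$. Otherwise it is at most $C(\theta\kappa)^d|Af-b\mu|(Q_{2/\kappa})$.

In the next two lemmas (K), (P) and (F) are assumed, and $n$ is large.

**Lemma 6.3** *There are random variables $T_n\ge1$, with moments of every order bounded in $n$, such that the following holds. For all $\tau\in\,]0,1]$ and $R\ge1$ one can write $\xi_n=\zeta+A_nZ$ with $Z\in H^s(M_h)$ and*

$$|Z|\le\tau,\qquad|\zeta|\le C_\tau T_nR^{1/2}\qquad\text{on }B_R.$$

*Proof.* Let $P_t$ be the heat semigroup of $M_h$. For $t\le s$ and $h\le1$, its kernel is at most $Ct^{-d/2}\exp(-\operatorname{dist}(y,z)^2/(5t))$ (Li and Yau, 1986).

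Write $P_t\xi_n(y)=(nbh^s)^{-1}\sum_i(F_i-\mathrm EF_i)$, where $F_i$ is the value at $y$ of $P_t$ applied to the kernel centered at $X_i$. Since $f$ is bounded, $\mathrm E|F_i|\le C$. Also

$$|F_i|\le C\min(\kappa^d,h^{-d}t^{-d/2})\le Cn^{1/2}h^{-d/2}t^{-d/4}.$$

By (4), $P_t\xi_n(y)$ has variance at most $Ct^{-d/2}$, and its summands are bounded by $Ct^{-d/4}$. Bernstein's inequality gives

$$\mathrm E|P_t\xi_n(y)|^p\le C_pt^{-pd/4}.\tag{9}$$

Fix $a\in\,]d/2,s[$, let $\epsilon=(s-a)/(2s)$, and put

$$K_n=\sup_{y\in M_h,\ 0<t\le s}t^{a/2}(1+|y|)^{-\epsilon}|P_t\xi_n(y)|.$$

Given $t$, choose $t_j=2^{-j}s$ in $]t/4,t/2]$. Jensen's inequality for $P_{t-t_j}$ and the kernel bound give

$$|P_t\xi_n(y)|^p\le Ct^{-d/2}(1+|y|)^{d+1}\int(1+|z|)^{-d-1}|P_{t_j}\xi_n(z)|^pdz.$$

By (9), for all large $p$,

$$\mathrm EK_n^p\le C_p\sum_{j\ge1}t_j^{\,p(a/2-d/4)-d/2}<\infty.$$

Let $k=s/2$. For $0<t\le1$ define

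$$Z=(-1)^k\int_{[0,t]^k}P_{\theta_1+\dots+\theta_k}\xi_n\,d\theta,\qquad\zeta=\xi_n-(I-P_t)^k\xi_n.$$

Then $A_nZ=(I-P_t)^k\xi_n$ is bounded, so $Z\in H^s$ and $\xi_n=\zeta+A_nZ$. The function $\zeta$ is a linear combination of $P_t\xi_n,\dots,P_{kt}\xi_n$. With $D=C(1+K_n)R^\epsilon\ge1$, we have on $B_R$

$$|Z|\le Dt^{(s-a)/2},\qquad|\zeta|\le Dt^{-a/2}.$$

Choose $t$ so that the first bound equals $\tau$, and take $T_n=(1+K_n)^{s/(s-a)}$. □

**Lemma 6.4** *There are nonrandom sequences $\delta_n\to0$ and $R_n\in[h^{-1/2},h^{-1}]$, and a constant $C$, such that the energy $\mathcal E_n$ of $(e_n,u_n)$ and the measure $\nu_n$ satisfy*

$$\mathcal E_n(R)\le\delta_n+CT_n^2R^{-2},\qquad|\nu_n|(B_{R/4})\le CR^{2s+d}\qquad\text{for }CT_n\le R\le R_n.\tag{10}$$

*For each fixed $R$, all moments of $\|e_n\|_{L^2(B_R)}+|\nu_n|(B_R)$ remain bounded as $n\to\infty$.*

*Proof.* By (P) there is a fixed $\tau\in\,]0,1]$ with $\tau\le\Lambda_n/4$ for large $n$.

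We first need a crude global bound. Apply Lemma 6.3 with $R=4/h$ and return to $S_d$. This gives

$$\hat f_n=f_\kappa+\zeta'+AZ',\qquad|Z'|\le\lambda,\qquad|\zeta'|\le CT_nh^{s-1/2}\le CT_nh^{3/2}.$$

For smooth $g$, Lemma 2.1 gives $\int(\hat f_n-\tilde f_n)(\tilde f_n-g)\ge\lambda J(\tilde f_n)-\lambda J(g)$. Also $\int(AZ')(\tilde f_n-g)\le\lambda J(\tilde f_n)+\lambda J(g)$. Subtracting,

$$\|\tilde f_n-g\|_2^2\le\|f_\kappa+\zeta'-g\|_2\,\|\tilde f_n-g\|_2+2\lambda J(g).$$

Now $f_\kappa\to f$ in $L^2$, $\lambda\to0$, and $g$ can be taken arbitrarily close to $f$. Hence there is a nonrandom $\gamma_n\to0$ with

$$\|\tilde f_n-f_\kappa\|_2^2+\lambda\le\gamma_n+CT_n^2h^3.$$

Let $\rho_n\to0$ so slowly that $\rho_n^{-2s-d}(\gamma_n+h)\to0$, and put $R_n=\rho_n/h$. Then $R_n\ge h^{-1/2}$ and

$$\mathcal E_n(R_n)\le C\rho_n^{-2s-d}(\gamma_n+T_n^2h^3)\le o(1)+CT_n^2R_n^{-2}.$$

For $1\le R\le R_n$, use the decomposition of Lemma 6.3 on $B_R$. By (8), the quantity $N$ of Lemma 6.1 satisfies $N(R)\le C(T_n^2R^{-2}+\beta(2\rho_n))$. We can therefore choose $\Phi(R)=\delta_n+CT_n^2R^{-2}$ so that

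$$\mathcal E_n(R_n)\le\Phi(R_n),\qquad2C_0N(R)\le\Phi(R).$$

If $\mathcal E_n(R)\le\Phi(R)\le\epsilon_0$, then Lemma 6.1 gives $\mathcal E_n(R/2)\le\Phi(R)\le\Phi(R/2)$, together with the bound on $|\nu_n|(B_{R/4})$. The condition $\Phi(R)\le\epsilon_0$ holds when $R$ exceeds a constant multiple of $T_n$. Induction proves (10) for $R=2^{-j}R_n$. The other radii follow after enlarging $\delta_n$ and $C$.

For the moments, apply (10) with radius $\max(4R,CT_n)$ whenever this is at most $R_n$. The opposite event has probability $O(n^{-p})$ for every $p$. On that event it suffices to use $\|\tilde f_n\|_2\le\|\hat f_n\|_2\le Cn$ and $2\lambda J(\tilde f_n)\le\|\hat f_n\|_2^2$, which bound the variables by a power of $n$. □

**Proof of Theorems 3.2 and 3.3.**

*Step 1: limit points.* Regard $e_n$ and $u_n$ as functions on $\mathbf R^d$, using normal coordinates and cutting them off outside $B_{R_n/2}$. On every fixed ball, the coefficients of $A_n$ and the volume density converge smoothly to the Euclidean ones.

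Fix $R$ and a bound for $T_n$. By (10) and (8), the quantities $\|e_n\|_{L^2(B_R)}$, $\|u_n\|_{L^1(B_R)}$ and $|A_ne_n|(B_R)$ are bounded for large $n$. By (E3), $e_n$ stays in a compact subset of $L^2(B_{R/2})$.

For every $\tau$, Lemma 6.3 and (E1) show that $u_n$ is uniformly within $\tau$ of the function $u_n+Z$, which stays in a bounded subset of $H^s(B_{R/2})$. By (E2), $u_n$ stays in a compact subset of $C(\bar B_{R/2})$. Thus $(e_n,u_n)$ is tight in $L^2_{\rm loc}\times C(\mathbf R^d)$.

Pass to a subsequence and a Skorokhod representation in which $(e_n,u_n,T_n,\Lambda_n)\to(e,u,T,\Lambda)$ almost surely. The measures $\nu_n$ have locally bounded variation and converge as distributions to $\nu=1+Ae$. Hence $\nu$ is a signed measure.

On compact subsets of $\{u>0\}$ we eventually have $u_n>0$, and so $\nu_n\le0$. Thus $\nu\le0$ on $\{u>0\}$. In the same way $\nu\ge0$ on $\{u<\Lambda\}$. From (10),

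$$\mathcal E(R)\le CT^2R^{-2},\qquad|\nu|(B_{R/4})\le CR^{2s+d}\qquad\text{for }R>CT,\tag{11}$$

and $T$ has all moments. So $(e,u)$ is an entire solution for $W:=e-Au$.

*Step 2: identification.* Let $\varphi$ be a test function, and let $\varphi_n$ be the corresponding function on $S_d$ convolved with the kernel. Then

$$\int\varphi\,\xi_n=\frac1{nbh^{s+d}}\sum_{i=1}^n\big(\varphi_n(X_i)-\mathrm E\varphi_n(X_i)\big).\tag{12}$$

Since $\kappa h\to\infty$, in the rescaled coordinates $\varphi_n\to\varphi$ uniformly, with bounded supports. As $x_0$ is a Lebesgue point of $f$, the variance of (12) tends to $\int\varphi^2$ by (4). The summands are $O(h^s)$. By Lindeberg's theorem, $W$ is white noise.

By Lemma 6.2, the continuous map $(e,u)\mapsto e-Au$ is injective on the Borel set of entire solutions. Its inverse is therefore measurable. Thus $(e,u)$ is a fixed measurable function of $W$, and the whole sequence $(e_n,u_n)$ converges in law.

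Translates of entire solutions are entire solutions, so uniqueness gives stationarity. Every $\Lambda\in\,]0,\infty]$ arises from some $f$ and $\ell$. This proves Theorem 3.2 (i).

*Step 3: the contact sets are null.* Let $\Gamma$ be a fundamental solution of $A$ on $\mathbf R^d$, multiplied by a compactly supported cutoff equal to one near the origin. Then $A\Gamma=\delta_0+\psi$ with $\psi\in C_c^\infty$. Hence $|\omega|^s|\hat\Gamma(\omega)|\to1$ as $|\omega|\to\infty$, and $\Gamma\in L^2$.

Put $Z=\Gamma*W$. Since $A(u+Z)=e+\psi*W$, we have $u+Z\in H^s_{\rm loc}$.

Let $\nabla_t$ be the $s$-th difference quotient with step $t$ along the first coordinate. For each realization, $\nabla_t(u+Z)$ stays bounded in $L^2(B_1)$ as $t\to0$. On the other hand, $\nabla_tZ(y)$ is centered Gaussian, and by Plancherel's theorem and Fatou's lemma,

$$\liminf_{t\to0}\operatorname{Var}\nabla_tZ(y)\ge(2\pi)^{-d}\int\omega_1^{2s}|\hat\Gamma(\omega)|^2d\omega=\infty.$$

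Thus $|\nabla_tu|\to\infty$ in measure, for the product of probability and Lebesgue measure on $B_1$.

Translations are continuous in $L^1$. Hence, for any constant $c$, $\nabla_tu$ vanishes on $\{u=c\}\cap B_1$ outside a subset whose measure tends to zero. It follows that this level set is almost surely null. By stationarity $\mathrm P(u(0)=c)=0$, which proves Theorem 3.2 (ii).

*Step 4: convergence at the point.* Return to the Skorokhod representation. Almost surely $0<u<\Lambda$ on some closed ball $\bar B_{2\rho}$ with $\rho<1$. For large $n$ we then have $0<u_n<\Lambda_n$ there, so $\nu_n$ vanishes on that ball.

On the other hand $\nu\ne0$, because (6) gives

$$\int\eta(y/R)\,d\nu(y)=R^d\Big(\int\eta+O(\mathcal E(R)^{1/2})\Big)$$

for any cutoff $\eta$ supported in $B_1$. Since $\nu_n\to\nu$, the support of $\nu_n$ eventually meets a fixed ball. This proves Theorem 3.3 (i).

On $B_\rho$ we have

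$$A_n(e_n-e)=(1-q_n)+(A-A_n)e.$$

The last term tends to zero uniformly. Summing (8) over dyadic annuli gives $\int_{B_\rho}|y|^{1-d}|q_n-1|\le C\beta(2h)\to0$. By (E4), $\Delta_n^{r/2}e_n(0)\to Y_r$.

We also have $u_n(0)\to U$. The bias in Lemma 2.2 is $o(h^{s-r})$, since $\kappa h\to\infty$. This proves Theorem 3.3 (ii).

For two fits with $\ell=\infty$, take joint limits. The difference of the two sums (12) has variance tending to zero, so both limits have the same $W$. By uniqueness the limits coincide, which proves Theorem 3.3 (iii).

*Step 5: the mean.* By (11) and (E3), the integrals of $u$ and $|\Delta^{r/2}e|$ over any ball have finite expectation. By Step 3, the distributional derivative $\Delta^{r/2}e$ agrees almost everywhere with the classical one. Stationarity now shows that $U$ and $Y_r$ are integrable. For a test function $\varphi$,

$$\mathrm EY_r\int\varphi=\mathrm E\int e\,\Delta^{r/2}\varphi=\mathrm E\,W(\Delta^{r/2}\varphi)+\mathrm EU\int A\Delta^{r/2}\varphi=0.$$

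*Step 6: absence of atoms.* Let $\chi$ be the multiple of $|y|^r$ with $\Delta^{r/2}\chi=1$. Then $A\chi=0$. Put $g_j=\chi1_{B_{4^j}}$.

Fix a realization $W$ with an entire solution $(e,u)$ such that $0<u(0)<\Lambda$. Choose $i_0\ge0$ so that $\mathcal E(4^i)\le\epsilon_1$ for $i\ge i_0$. Suppose that $W+tg_j$ has an entire solution $(e',u')$, where $t\ne0$ and $j>i_0$.

In the notation of Lemma 6.2, $V(R)\to0$ as $R\to\infty$. Since $r<s$, we also have $G(R)\le C_2|t|$ for $R\ge1$, with $C_2$ independent of $j$. Let

$$|t|\le t_0:=\frac{\epsilon_1}{(1+2C_1)C_2}.$$

Downward induction with Lemma 6.2 gives $V(4^i)\le2C_1C_2|t|$ for all $i\ge i_0$.

On $B_{4^j}$ the pair $(e'-t\chi,u')$ solves $\mathbf P(W,1,\Lambda)$. Applying Lemma 6.2 there with $g=0$ yields

$$V(4^{i_0})\le2^{i_0-j}\,2C_1C_2|t|.$$

By (E1) and (E2),

$$\sup_{B_{1/2}}|v|+\|Av\|_{L^2(B_1)}=O(2^{-j}|t|),$$

with a constant that depends on $W$ but not on $j$ or $t$.

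For large $j$, both $u$ and $u'$ therefore lie strictly between $0$ and $\Lambda$ on a fixed ball about the origin. On that ball $Av=e'-e-t\chi$ is annihilated by $A$. By (E4),

$$u'(0)^\gamma\Delta^{r/2}e'(0)-U^\gamma Y_r=t\big(U^\gamma+O(2^{-j})\big).$$

This is nonzero for all $j\ge j_0(W)$ and $0<|t|\le t_0$, where $j_0$ can be chosen measurable.

It follows that, for any $c$, the event $\{U^\gamma Y_r=c,\ j_0(W)\le j\}$ meets every line in the direction $g_j$ in a countable set. The component of $W$ along $g_j$ is Gaussian and independent of the remainder. By Fubini's theorem the event has probability zero. Taking the union over $j$ completes the proof of Theorem 3.2 (iii). □

**Proof of Theorem 4.1.** By (11), (E3) and stationarity, $c_r$ is finite. It is positive because $Y_r$ has no atoms.

If $d<s-r$, then (E3) and Lemma 6.4 show that $\Delta_n^{r/2}e_n(0)$ has bounded moments of every order. Assertion (i) follows from Theorem 3.3 (ii) and Lemma 2.2.

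For (ii), put

$$m_n(x)=n^{2(s-r)/(2s+d)}\,\mathrm E\big(\Delta^{r/2}\tilde f_n(x)-\Delta^{r/2}f(x)\big)^2,\qquad m(x)=c_r\,n^{2(s-r)/(2s+d)}\sigma_{n,r}^2(x).$$

The function $m$ does not depend on $n$. Let a bar denote averaging over caps of radius $n^{-1/(2s+d)}$. Such a cap about $x_0\in O$ is a ball $B_R\subset M_h$, with $R$ independent of $n$.

By (E3), the convergence $e_n\to e$ of Step 1 holds in $H^r(B_R)$. By Lemma 6.4, the squared norms in this space are uniformly integrable. Stationarity and Lemma 2.2 therefore give $\bar m_n(x_0)\to m(x_0)$.

The bounds in Lemmas 6.3 and 6.4 depend on $x_0$ only through bounds for $f(x_0)^{\pm1}$, $|b|^{\pm1}$ and $\beta$. Hence $\bar m_n$ is bounded on compact subsets of $O$, uniformly for large $n$. By Fubini's theorem and dominated convergence,

$$\int\bar\psi\,m_n\,d\mu=\int\psi\,\bar m_n\,d\mu\to\int\psi\,m\,d\mu.$$

Finally, $\bar\psi\to\psi$ uniformly, and the integrals of $m_n$ over compact subsets of $O$ are bounded. So $\bar\psi$ may be replaced by $\psi$. □
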